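# Sequential Strategic Screening: Sharp Guarantees for the Defender

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm wants to accept agents who meet $k$ linear criteria. It tests them one stage at a time, and each agent may spend a bounded budget on manipulating her features between stages. Cohen et al. (2023) proposed shifting every test by the budget, and stated that this maximizes true positives subject to no false positives. In the sequential setting, however, this defense can have true positive rate $0$ when rate $1$ is achievable.

We determine the best rate that the firm can guarantee. For every dimension, budget, norm and distribution, one of $k+1$ explicit pipelines of $k$ linear tests has no false positives and true positive rate at least $2/(k+1)$. This constant is best possible, even in the plane and for pipelines of unlimited length. Approximating the optimal rate within a factor $k^{1-\varepsilon}$ is NP-hard. Finally, for bounded qualified regions, densities bounded above and below, and small budgets, the shifted tests in a suitable order are exactly optimal among pipelines of any length.

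## 1 Introduction

Employers, lenders and admissions offices often check their requirements in stages. An applicant can tailor her profile to one stage and then tailor it differently for the next. Cohen, Sharifi-Malvajerdi, Stangl, Vakilian and Ziani (2023) modeled this situation and showed that such *zig-zag* manipulation can be far cheaper than passing all tests at once.

Their remedy is the *conservative defense*, which raises each threshold by the manipulation budget $\tau$. Their Theorem 4.4 states that, for criteria in general position, this defense maximizes true positives subject to no false positives. The statement covers both simultaneous and sequential testing. The simultaneous part is correct. The sequential part is not: Qiu and Shan (2025) observed, for two tests in the plane, that tilted tests can do better. This leaves open how well a firm with $k$ criteria can do, and with which tests.

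The conservative defense loses the qualified agents who are close to failing several criteria, because they must pay for several raised thresholds. Our defense raises only one threshold. The earlier stages check that the agent does at least as well on every other criterion as on the chosen one. All stages draw on the same budget, so the one raised threshold protects all $k$ criteria.

**Our Contributions.** Let $\mathrm{OPT}_{seq}$ and $\mathrm{OPT}_{conj}$ be the best true positive rates with no false positives under sequential and simultaneous testing. Our main result (Theorem 4.6) is that, for any norm cost,

$$
\mathrm{OPT}_{seq}\ \ge\ \max\Big\{\mathrm{OPT}_{conj},\ \frac{2-\mathrm{OPT}_{conj}}{k}\Big\}\ \ge\ \frac{2}{k+1}. \tag{1}
$$

The bound is achieved by a fixed sequence of $k$ linear tests, with no general position assumption. By comparison, the worst-case rate of the conservative defense is $0$ for every $k\ge2$.

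The remaining results concern Euclidean cost. In Section 4.3 we show that (1) is sharp, however many tests the firm uses. The value $2/(k+1)$ is attained in the plane for every $k$. The first inequality is sharp for every linearly independent family of $k\ge 2$ criteria and every value of $\mathrm{OPT}_{conj}$.

In Section 4.4 we show that the approximation factor $(k+1)/2$ implied by (1) cannot be improved to $k^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$. In Section 4.5 we identify a small-budget regime in which a reordering of the conservative defense is exactly optimal, even against longer pipelines.

**Related Work.** Strategic classification goes back to Brückner and Scheffer (2011) and Hardt et al. (2016). Ahmadi et al. (2022) study the no-false-positive objective, and prove NP-hardness for it in a one-shot model where agents can both game and improve. Huang, Alkarmi and Liu (2026) study a different multi-stage model, with promotion and demotion.

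Our model, the conservative defense, and the fact that it has no false positives are due to Cohen et al. (2023). Our Theorem 3.2 extends their Theorem 3.8, which treats two tests in the plane, to any number of tests in any dimension.

The closest later work is by Qiu and Shan (2025, 2026). In a model with two tests and two features, they show that a fixed order is at least as good as a random one. They also show that all qualified agents can be accepted if the tests may depend on a message from the agent. Both the use of tilted tests and perfect screening through messages are theirs in that setting, and Corollary 4.7 extends the latter to all $k$, dimensions and norms. To our knowledge, the guarantee (1), its sharpness, the hardness result and the small-budget theorem are new.

## 2 Our Model

An agent is a point $x\in\mathbb R^d$. Moving from $x$ to $y$ costs $\|y-x\|$, and each agent has total budget $\tau>0$. The norm is Euclidean unless stated otherwise, and $B(x,r)$ denotes a closed ball.

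The firm has $k$ criteria $s_i(x)\ge0$, where $s_i(x)=w_i^\top x-b_i$ is the *slack* of criterion $i$. We scale each $w_i$ to have dual norm one, so $s_i$ is $1$-Lipschitz. We assume the $w_i$ are distinct, since of two criteria with the same normal one is redundant. Define

$$
K=\{x: s_i(x)\ge0\ \ \forall i\},\qquad K_\tau=\{x:s_i(x)\ge\tau\ \ \forall i\},\qquad R=K_\tau+B(0,\tau).
$$

An agent is *qualified* if her unmanipulated features lie in $K$. Qualified agents are distributed according to a probability measure $\mu$ on $K$. The set $R\subseteq K$ is closed and convex, and may be empty. It is $K$ with its corners rounded off.

### 2.1 Manipulation and the Firm's Objective

**Definition 2.1 (Pipeline).** A *test* is a closed half-space, and a *pipeline* is a finite sequence $\Pi=(H_1,\dots,H_m)$ of tests known to the agent. Her manipulation cost is

$$
c^*_{seq}(x,\Pi)=\min\Big\{\sum_{t=1}^m\|x^{(t)}-x^{(t-1)}\|\ :\ x^{(0)}=x,\ \ x^{(t)}\in H_t\ \ \forall t\in[m]\Big\}.
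$$

The set of accepted agents is $A(\Pi)=\{x:c^*_{seq}(x,\Pi)\le\tau\}$. We also write $P(\Pi)=\bigcap_tH_t$.

**Definition 2.2 (No False Positives).** A pipeline is *safe* if $A(\Pi)\subseteq K$. Its true positive rate is $\mu(A(\Pi))$, and $\mathrm{OPT}_{seq}$ is the supremum of this rate over safe pipelines of all lengths.

A simultaneous classifier with positive region $Q$ accepts $Q+B(0,\tau)$. We define safety and $\mathrm{OPT}_{conj}$ for such classifiers in the same way.

## 3 Best Response of Agents to an Arbitrary Pipeline

To bound what the firm can achieve, we need properties shared by all pipelines. When $\Pi$ is clear we write $A$ and $P$ for $A(\Pi)$ and $P(\Pi)$.

### 3.1 The Accepted Region

**Lemma 3.1.**

(a) *The set $A$ is closed and convex, and deleting tests can only enlarge it.*

(b) *We have $z\in P$ if and only if $B(z,\tau)\subseteq A$. In particular, $P\subseteq K_\tau$ for a safe pipeline.*

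(c) *If $s_i(p)=s_j(p)=0$ with $i\ne j$, then no pipeline containing both tests $s_i\ge\tau$ and $s_j\ge\tau$ accepts $p$. In particular, $p\notin R$.*

*Proof.* (a) The cost is $1$-Lipschitz in $x$. It is convex because convex combinations of feasible paths are feasible. Deleting a point from a path does not lengthen it.

(b) If $z\in P$, every agent in $B(z,\tau)$ can move to $z$ and stay there. Conversely, let $u^\top y\ge\beta$ be a test with $\|u\|=1$. If $z-\tau u$ is accepted, it is within $\tau$ of this half-space, so $u^\top z\ge\beta$. Finally, $B(z,\tau)\subseteq K$ implies $z\in K_\tau$.

(c) The only point of $B(p,\tau)$ with $s_i\ge\tau$ is $p+\tau w_i$, and likewise for $j$. A path from $p$ that visits these two distinct points has length greater than $\tau$. Every point of $R$, on the other hand, can pass both tests. ∎

### 3.2 When Zig-Zagging Does Not Help

**Theorem 3.2.** *Let $H_t=\{y:u_t^\top y\ge\beta_t\}$, where the unit vectors $u_1,\dots,u_m$ have pairwise nonnegative inner products. Then $c^*_{seq}(x,\Pi)=\operatorname{dist}(x,P)$ for every $x$.*

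*Proof.* The vector $\sum_tu_t$ has positive inner product with every $u_t$, so $P$ is nonempty. Let $z$ be the projection of $x$ onto $P$. Moving directly to $z$ shows that $c^*_{seq}(x,\Pi)\le\|z-x\|$.

The optimality conditions for the projection give $z-x=\sum_t\lambda_tu_t$, where $\lambda_t\ge0$, and $u_t^\top z=\beta_t$ whenever $\lambda_t>0$. Put $v_l=\sum_{t\ge l}\lambda_tu_t$. All inner products are nonnegative, so $\|v_l\|\le\|z-x\|$. For any feasible path,

$$
\|z-x\|^2=\sum_t\lambda_t(\beta_t-u_t^\top x)\le\sum_t\lambda_tu_t^\top(x^{(t)}-x)=\sum_lv_l^\top(x^{(l)}-x^{(l-1)}).
$$

By Cauchy–Schwarz, the right side is at most $\|z-x\|$ times the length of the path. ∎

The next lemma says that where the accepted region has a blunt corner, sequential testing gains nothing over simultaneous testing.

**Lemma 3.3 (Blunt Corners).** *Let $\Pi$ be safe. Let $C\subseteq A$ be a convex set of diameter at most $D$ that contains a ball of radius $\rho\ge\tau$. Let $p\in C$ and $\delta=\tau(1+D/\rho)$. If the vectors in*

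$$
U=\{u:\ \|u\|=1,\ \ u^\top(x-p)\ge-\delta\ \ \forall x\in C\}
$$

*have pairwise nonnegative inner products, then $p\in R$.*

*Proof.* Let $B(o,\rho)\subseteq C$. For $x\in C$ put $x'=x+(\tau/\rho)(o-x)$. Then $\|x'-x\|\le D\tau/\rho$. By convexity $B(x',\tau)\subseteq C$, so $x'\in P$ by Lemma 3.1(b).

Call a test *relevant* if it does not contain $B(p,\tau)$. A relevant test $u^\top y\ge\beta$ with $\|u\|=1$ has $\beta>u^\top p-\tau$. It also has $u^\top x'\ge\beta$ for all $x\in C$, so $u\in U$.

The subsequence of relevant tests accepts $p$. By Theorem 3.2, some $z\in B(p,\tau)$ passes all of them at once. This point passes the other tests by definition. Hence $z\in P\subseteq K_\tau$, and $p\in R$. ∎

## 4 Defenses with No False Positives

### 4.1 The Conservative Defense

Let $\Pi_0=(s_1\ge\tau,\dots,s_k\ge\tau)$ be the conservative defense. We begin with the part of the theorem of Cohen et al. that holds in general.

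**Claim 4.1.** *For any norm, $\mathrm{OPT}_{conj}=\mu(R)$. Every ordering of $\Pi_0$ is safe and accepts $R$.*

*Proof.* We have $Q+B(0,\tau)\subseteq K$ if and only if $Q\subseteq K_\tau$, so $Q=K_\tau$ is optimal. An agent with $s_i(x)<0$ cannot reach $s_i\ge\tau$. An agent in $R$ can move to $K_\tau$ and stay there. ∎

**Example 4.2.** Take the criteria $x_1\ge0$ and $x_2\ge0$, which are in general position. Let $\tau=1$ and let $\mu$ be uniform on $[0,1/4]^2$. To pass the conservative tests in either order, a qualified agent must travel at least $3/4$ in each coordinate. This costs at least $3\sqrt2/4>1$, so the true positive rate is $0$.

Now test $x_2\ge x_1$ first and $x_1\ge1$ second. This pipeline is safe by Lemma 4.4 below. An agent in $[0,1]^2$ with $x_2\ge x_1$ passes at cost $1-x_1$. One with $x_2<x_1$ raises $x_2$ to $x_1$ and then raises $x_1$ to $1$, at total cost $1-x_2$. The true positive rate is $1$.

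The optimality argument of Cohen et al. treats each modified test as having to protect its own criterion. In the example, the criterion $x_2\ge0$ is protected only by the two tests together.

### 4.2 The Comparison Defense

Throughout this subsection the cost is an arbitrary norm.

**Definition 4.3 (Comparison Pipeline).** For $i\in[k]$, the pipeline $\Pi_i$ consists of the $k-1$ linear tests $s_j\ge s_i$ for $j\ne i$, in any order, followed by the test $s_i\ge\tau$.

**Lemma 4.4.** *Each $\Pi_i$ is safe.*

*Proof.* Suppose $x$ is accepted along a path that ends at $z$. Then $s_i(x)\ge s_i(z)-\tau\ge0$. For $j\ne i$, let $y$ be the point at which she passes $s_j\ge s_i$. Then

$$
s_j(x)\ \ge\ s_j(y)-\|y-x\|\ \ge\ s_i(y)-\|y-x\|\ \ge\ s_i(z)-\|z-y\|-\|y-x\|\ \ge\ 0. \qquad∎
$$

**Lemma 4.5 (Double Cover).** *Every $x\in K$ is accepted by at least one of $\Pi_1,\dots,\Pi_k$. Every $x\in K\setminus R$ is accepted by at least two of them.*

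*Proof.* For each $j$ choose a unit vector $e_j$ with $w_j^\top e_j=1$. Let $i$ minimize $s_i(x)$. If $s_i(x)\ge\tau$, then $x\in R$ and she passes $\Pi_i$ without moving.

Otherwise let $T=\tau-s_i(x)\in(0,\tau]$, and put $y_t=x+te_i$ for $0\le t\le T$. The agent passes the comparisons of $\Pi_i$ at $x$ and its last test at $y_T$. So $\Pi_i$ accepts her.

If $y_T\in K_\tau$, then $x\in R$. Suppose $y_T\notin K_\tau$. Since $s_i(y_T)=\tau$, the slack $s_i$ is not minimal at $y_T$. Let $t<T$ be the last time at which it is minimal. By continuity, some $j\ne i$ also has minimal slack at $y_t$, so

$$
s_j(y_t)=s_i(y_t)=\tau-(T-t).
$$

Facing $\Pi_j$, the agent moves to $y_t$ and passes all comparisons there. She then moves to $y_t+(T-t)e_j$, where $s_j=\tau$. Her total cost is $T\le\tau$, so $\Pi_j$ accepts her too. ∎

We can now state the main result.

**Theorem 4.6.** *Fix any dimension, norm, budget and distribution, and any $k$ linear criteria. Let $c=\mathrm{OPT}_{conj}$. The $k$-test pipelines $\Pi_0,\dots,\Pi_k$ are safe, and*

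$$
\max_{0\le i\le k}\mu(A(\Pi_i))\ \ge\ \max\Big\{c,\ \frac{2-c}{k}\Big\}\ \ge\ \frac2{k+1}.
$$

*Proof.* Safety follows from Claim 4.1 and Lemma 4.4. Claim 4.1 also gives $\mu(A(\Pi_0))\ge\mu(R)=c$. By Lemma 4.5,

$$
\sum_{i=1}^k\mu(A(\Pi_i))\ \ge\ \mu(R)+2\mu(K\setminus R)=2-c.
$$

Finally, if $c<2/(k+1)$ then $(2-c)/k>2/(k+1)$. ∎

A firm that does not know $\mu$ can announce one of the $k+1$ pipelines uniformly at random. Every qualified agent is then accepted with probability at least $2/(k+1)$. For a finite population, the proof of Lemma 4.5 explicitly names two accepting pipelines for each agent, using $\Pi_0$ when it finds that $x\in R$. The most frequently named pipeline achieves rate at least $2/(k+1)$.

The gap in Example 4.2 is not special to the quadrant. Under Euclidean cost, suppose two criteria are tight at some $p\in K$. By Lemma 3.1(a) and (c), every ordering of $\Pi_0$ rejects a neighborhood of $p$. For $\mu$ supported close enough to $p$, the conservative defense has rate $0$, while Theorem 4.6 gives at least $2/k$.

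Comparisons also give perfect screening if the model is relaxed so that a failed test need not end the process.

**Corollary 4.7.** *Exactly the qualified agents are accepted if each agent may choose among $\Pi_1,\dots,\Pi_k$. The same outcome is possible with $k$ linear tests and no messages, if each test may depend on earlier pass/fail outcomes and only the last test rejects.*

*Proof.* The first statement follows from Lemmas 4.4 and 4.5. For the second, start with $i=1$. For $j=2,\dots,k$, test $s_j\ge s_i$, and replace $i$ by $j$ on failure. Finish with the test $s_i\ge\tau$.

A qualified agent can wait until the last test and then pay at most $\tau$. For an arbitrary agent $x$, each comparison retains the smaller of two $1$-Lipschitz slacks. By induction, after comparison $j$ the retained slack at her current position is at most $\min_{l\le j}s_l(x)$ plus the amount she has spent. Passing the last test therefore forces $\min_ls_l(x)\ge0$. ∎

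### 4.3 Matching Upper Bounds

We return to Euclidean cost and fixed pipelines. The first theorem shows that the worst-case value of $\mathrm{OPT}_{seq}$ is exactly $2/(k+1)$. The case $k=1$ is immediate.

**Theorem 4.8.** *For every $k\ge2$ and $\tau>0$, there are $k$ criteria in $\mathbb R^2$ and a distribution with a density for which $\mathrm{OPT}_{seq}=2/(k+1)$.*

*Proof.* By rescaling, it suffices to treat one value of $\tau$. Let $p_j=(j,\,j^2/(4k))$ for $j=0,\dots,k$. Criterion $j$ is the half-plane above the line through $p_{j-1}$ and $p_j$. All the $p_j$ lie in $K$, and $p_1,\dots,p_{k-1}$ are its vertices.

Every chord between these points has slope in $(0,1/2)$. So for $i<j<l$, the unit vectors $u$ with $u^\top(p_i-p_j)\ge0$ and $u^\top(p_l-p_j)\ge0$ form an arc shorter than $\pi/4$. By continuity and compactness, there are $\gamma,\rho,D>0$ such that the following hold whenever $i<j<l$ and $a,p,b$ lie within $\gamma$ of $p_i,p_j,p_l$ respectively:

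1. The triangle $apb$ has diameter at most $D$ and contains a disc of radius $\rho$.
2. The unit vectors $u$ with $u^\top(a-p)\ge-\gamma$ and $u^\top(b-p)\ge-\gamma$ have pairwise nonnegative inner products.

Choose $\tau\le\rho$ with $\tau(1+D/\rho)\le\gamma$. By Lemma 3.1(c), the closed set $R$ contains no vertex of $K$. Choose $0<\gamma'<\min\{\gamma,1/2\}$ so that $B(p_j,\gamma')$ misses $R$ for $1\le j\le k-1$. Let $\mu$ spread mass $1/(k+1)$ uniformly on each of the $k+1$ sets $K\cap B(p_j,\gamma')$.

Suppose a safe pipeline accepts points $a,p,b$ from three of these sets, with indices $i<j<l$. It then accepts their triangle, and Lemma 3.3 gives $p\in R$. This contradicts the choice of $\gamma'$. Hence $\mathrm{OPT}_{seq}\le2/(k+1)$, and Theorem 4.6 gives equality. ∎

The dependence on $\mathrm{OPT}_{conj}$ is sharp as well.

**Theorem 4.9.** *Fix $k\ge2$ criteria with linearly independent normals. For every $\tau>0$, $c\in[0,1]$ and $\varepsilon>0$, there is a distribution with*

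$$
\mathrm{OPT}_{conj}=c\qquad\text{and}\qquad \mathrm{OPT}_{seq}\le\max\Big\{c,\ \frac{2-c}k\Big\}+\varepsilon .
$$

*Proof.* After a translation $K$ is a cone. By dilation, we may therefore fix $\mu$ first and take $\tau$ as small as we like.

*The distribution.* Let $F_i=K\cap\{s_i=0\}$. This face has dimension $d-1$, and $F_i\cap F_j$ has dimension $d-2$. Fix an integer $N\ge\max\{d,d/\varepsilon\}$. We attach a cluster of $N$ equally weighted points to each edge of the complete graph on $\{0,1,\dots,k\}$:

- The cluster of edge $0i$ lies in the relative interior of $F_i$ and has mass $c/k$.
- For $i,j\ge1$, the cluster of edge $ij$ lies in $F_i\cap F_j$ and has mass $(1-c)/\binom k2$.

Choose the points so that any $d$ from one cluster span the affine hull of its face. If the face is a single point, repeat that point.

For small $\tau$, clusters of the first kind lie in $R$. Clusters of the second kind miss $R$ by Lemma 3.1(c). Thus $\mathrm{OPT}_{conj}=c$. We also take $\tau$ smaller than the inradius of every nondegenerate $d$-simplex with vertices in the support.

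Fix a safe pipeline. Call an edge *heavy* if at least $d$ points of its cluster are accepted. The other edges contribute at most $d/N\le\varepsilon$ in total.

*The heavy edges form a forest.* A cycle of heavy edges would contain an edge $ij$ with $i,j\ge1$. Vertex $i$ meets two edges of the cycle. Either one of them is $0i$, or their clusters span two distinct $(d-2)$-dimensional affine subspaces of $\{s_i=0\}$. In both cases the accepted support points in $F_i$ span the hyperplane $\{s_i=0\}$. The same holds for $j$, so some accepted support point lies off $\{s_i=0\}$.

It follows that $A$ contains a $d$-simplex of inradius greater than $\tau$ with a facet in $\{s_i=0\}$. The centers of the $\tau$-balls inside it form a $d$-simplex with a facet in $\{s_i=\tau\}$. By Lemma 3.1(b), this smaller simplex lies in $P$, and $P\subseteq\{s_i\ge\tau\}$. So $s_i\ge\tau$ defines a facet of the full-dimensional polyhedron $P$, and must be one of the tests.

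Likewise $s_j\ge\tau$ is one of the tests. By Lemma 3.1(c), no point of cluster $ij$ is accepted, a contradiction.

*The mass of a forest.* A forest with $f$ edges at vertex $0$ has at most $\min\{k-f,\,k-1\}$ other edges. Its mass is therefore at most

$$
\max_{1\le f\le k}\Big(\frac{fc}{k}+(k-f)\,\frac{2(1-c)}{k(k-1)}\Big).
$$

The expression is affine in $f$. It equals $(2-c)/k$ at $f=1$ and $c$ at $f=k$. ∎

### 4.4 Hardness of Approximating the Best Defense

We use two known results about the independence number $\alpha(G)$ of an $n$-vertex graph. The Caro–Wei inequality (Caro, 1979; Wei, 1981) states that $\alpha(G)\ge\sum_i1/(1+\deg i)$. Zuckerman (2007) proved that for every $\varepsilon>0$ it is NP-hard to approximate the clique number, and equivalently $\alpha(G)$, within a factor $n^{1-\varepsilon}$.

**Theorem 4.10.** *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_{seq}$ within a factor $k^{1-\varepsilon}$. The input consists of rational criteria, a rational budget, and the uniform distribution on a finite set of rational agents. The same holds if pipelines are limited to $k$ tests.*

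*Proof.* Let $G$ be a graph on $[n]$ with $n\ge2$. We construct an instance with $d=k=2n$ such that, with or without the limit on length,

$$
\frac{\alpha(G)}n\ \le\ \mathrm{OPT}_{seq}\ \le\ \frac{\alpha(G)+1}n. \tag{2}
$$

This suffices, because $2(2n)^{1-\varepsilon}\le n^{1-\varepsilon/2}$ for large $n$.

*The instance.* Each vertex $j$ has a block of two coordinates $(\xi_j,\zeta_j)$ and two criteria, with slacks $(12\zeta_j\pm5\xi_j)/13$. Let $L_j=\{\xi_j=\zeta_j=0\}$.

Let $N$ be the least power of two with $N\ge nd$, and put $q=100N^{d^2}$. For $0\le r<N$ let $\chi_j(r)=(-1)^{\langle j,r\rangle}$, where integers are identified with their binary vectors. Any $t$ distinct nonzero binary vectors span a space with at least $t+1$ elements. So prescribing $\chi_j(r)$ for $t$ distinct vertices $j$ leaves at most $N/(t+1)$ values of $r$.

Each vertex $i$ has a cluster of $N$ agents, indexed by $r$. Block $j$ of agent $(i,r)$ is first set to

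$$
\begin{cases}(0,0)&\text{if }j=i,\\ (2\chi_j(r),\,1)&\text{if }j\text{ is adjacent to }i,\\ (2,1)&\text{otherwise.}\end{cases}
$$

We then add $(r,r^2,\dots,r^{d-2})/q$ to the $d-2$ coordinates outside block $i$. Each coordinate changes by at most $0.01$. Thus cluster $i$ lies in $K\cap L_i$, and its slacks outside block $i$ exceed $0.1$.

Any $d-1$ agents of cluster $i$ affinely span $L_i$. To see this, note that their affine independence determinant is an integer polynomial evaluated at $1/q$. Its leading coefficient is a nonzero Vandermonde determinant of absolute value less than $q$. By the rational root theorem, $1/q$ is not a root.

The agents lie in $q^{-1}\mathbb Z^d$, in a set of diameter at most $D=6d$. A nondegenerate $l$-simplex of agents has volume at least $q^{-l}/l!$, and each of its facets has volume at most $D^{l-1}/(l-1)!$. Its inradius is $l$ times its volume divided by the total volume of its facets. This is at least $\rho=(qD)^{-d}$.

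Set $\tau=\rho^2/(200D^2)$, so that $\delta=\tau(1+D/\rho)\le\rho/(100D)$. The instance has polynomial bit length.

*Lower bound in (2).* Let $I$ be an independent set. For $j\in I$, use the comparison pipeline of block $j$ that tests $\xi_j\ge0$ and then $(12\zeta_j-5\xi_j)/13\ge\tau$. For $j\notin I$, use the two conservative tests of block $j$. The concatenation has $k$ tests. It is safe by Lemma 3.1(a), Claim 4.1 and Lemma 4.4, applied to each block.

An agent of cluster $i\in I$ passes the tests of all other blocks without moving. She passes those of block $i$ by a move of length $\tau$ within that block. So at least $|I|N$ of the $nN$ agents are accepted.

*Upper bound in (2).* Fix any safe pipeline. Let $I$ be the set of vertices whose clusters have at least $d-1$ accepted agents. We claim that for $j\in I$, all accepted agents outside cluster $j$ have the same sign of $\xi_j$.

Suppose two accepted agents $x^+$ and $x^-$ have opposite signs. Their $j$-th blocks are linearly independent. Together with $d-1$ accepted agents of cluster $j$, they therefore span a nondegenerate $d$-simplex $C\subseteq A$. Let $p$ be the incenter of the face of $C$ in $L_j$, and let $U$ be as in Lemma 3.3.

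Take $u\in U$. Write $u_L$ for its component in $L_j$ and $(u_\xi,u_\zeta)$ for its $j$-th block. The simplex $C$ contains the ball of radius $\rho$ in $L_j$ around $p$, so $\|u_L\|\le\delta/\rho\le1/(100D)$. The inequalities $u^\top(x^\pm-p)\ge-\delta$ then give

$$
u_\zeta\ge2|u_\xi|-0.04,\qquad\text{while}\qquad u_\xi^2+u_\zeta^2\ge0.99 .
$$

If $|u_\xi|\ge1/2$, then $u_\zeta\ge0.96$. Otherwise $u_\zeta^2\ge0.74$ and $u_\zeta\ge-0.04$, so $u_\zeta\ge0.86$. Thus all of $U$ lies within angle $\pi/4$ of one direction, and its inner products are nonnegative. Lemma 3.3 gives $p\in R$, contradicting Lemma 3.1(c). This proves the claim.

For $i\in I$, the claim prescribes $\chi_j(r)$ for every accepted agent $(i,r)$ and every neighbor $j\in I$. So cluster $i$ has at most $N/(1+\deg_{G[I]}i)$ accepted agents. By the Caro–Wei inequality for the induced graph $G[I]$, these numbers sum to at most $N\alpha(G)$. The remaining clusters contribute fewer than $nd\le N$ agents. This proves (2). ∎

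### 4.5 When the Conservative Defense Is Optimal

The distributions above concentrate near corners of $K$. When the distribution is spread out and the budget is small, the conclusion of Cohen et al. holds up to reordering.

**Theorem 4.11.** *Suppose $K$ is bounded with nonempty interior, and each criterion defines a facet. Suppose $\mu$ has a density on $K$ between constants $0<f_{\min}\le f_{\max}$. There is $\tau_0=\tau_0(K,f_{\min},f_{\max})>0$ such that, for every $\tau\le\tau_0$, some ordering of $\Pi_0$ attains $\mathrm{OPT}_{seq}$.*

*Proof.* Translate so that $0$ is interior to $K$. Choose $r\in(0,1]$ and points $q_i$ such that $s_i(0)\ge2r$, $s_i(q_i)=0$, and $s_j(q_i)\ge8r$ for $j\ne i$. Assume $\tau\le r$. Moving by $\tau w_i$ shows that

$$
B(q_i,6r)\cap\{s_i\ge0\}\subseteq R. \tag{3}
$$

Let $A_\sigma\supseteq R$ be the set accepted by the conservative tests in order $\sigma$. Fix a safe pipeline with accepted set $A$, and let $\ell=\operatorname{vol}(R\setminus A)$. We show that its gain over a suitable $A_\sigma$ cannot make up for this lost volume.

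Below, $\eta_0,C_1,C_2>0$ depend only on $K$, and $\eta_0$ is sufficiently small. Suppose first that $\ell<\eta_0$, and fix $\eta\in(\ell,\eta_0]$.

*Step 1: the pipeline contains near copies of all conservative tests.* Let $\kappa$ be the volume of a $(d-1)$-dimensional ball of radius $r$, and put $t=\eta/\kappa\le r$.

Every $x\in B(q_i,4r)$ with $s_i(x)\ge t$ lies in $A$. Indeed, consider the cylinder centered at $x$ with axis $w_i$, radius $r$ and height $2t$. It has volume $2\eta$ and lies in $R$ by (3). If $x\notin A$, some half-space with $x$ on its boundary misses $A$. That half-space contains half of the cylinder, so $\ell\ge\eta$, a contradiction.

Let $y=q_i+(\tau+t)w_i$. By Lemma 3.1(b), $P$ contains the disc of radius $r$ centered at $y$ and orthogonal to $w_i$. However, $y-2tw_i\notin K_\tau$, so this point fails some test $g_i\ge0$. Here $g_i$ is affine with unit gradient $u_i$.

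It follows that $u_i^\top w_i>0$ and $0\le g_i(y)<2t$. Since $g_i\ge0$ on the disc, the component of $u_i$ orthogonal to $w_i$ has norm at most $2t/r$. Hence $\|u_i-w_i\|\le4t/r$. As $y\in K$ and $s_i(y)-\tau=t$, we obtain

$$
|g_i-(s_i-\tau)|\le C_1\eta\quad\text{on }K+B(0,1). \tag{4}
$$

The $w_i$ are distinct, so for small $\eta_0$ these $k$ tests are distinct. Let $\sigma$ be the order in which they occur.

*Step 2: a slightly shrunken copy of $A$ lies in $A_\sigma$.* Let $\lambda=(1+C_1\eta/r)^{-1}$. An accepted agent's path stays in $K+B(0,1)$. If she passes $g_i\ge0$ at $z$, then (4) gives

$$
s_i(\lambda z)-\tau=\lambda(s_i(z)-\tau)+(1-\lambda)(s_i(0)-\tau)\ \ge\ -\lambda C_1\eta+(1-\lambda)r=0.
$$

Scaling her whole path by $\lambda$ shows that $\lambda A\subseteq A_\sigma$.

*Step 3: comparing gain and loss.* Let $\Gamma=\{\theta z:\ 0\le\theta\le1,\ z\in\partial K\setminus R\}$. Since $R$ is convex and contains $0$, we have $K\setminus R\subseteq\Gamma$. Each point in the relative interior of a facet belongs to $R$ for all small $\tau$. By dominated convergence, $\operatorname{vol}(\Gamma)\to0$ as $\tau\to0$.

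Put $S=A_\sigma\cap\Gamma$, which is star-shaped about $0$. We have $A\setminus A_\sigma\subseteq K\setminus R\subseteq\Gamma$, so Step 2 gives $A\setminus A_\sigma\subseteq\lambda^{-1}S\setminus S$. Therefore

$$
\operatorname{vol}(A\setminus A_\sigma)\le(\lambda^{-d}-1)\operatorname{vol}(\Gamma)\le C_2\,\eta\operatorname{vol}(\Gamma).
$$

On the other hand, $A_\sigma\setminus A\supseteq R\setminus A$. Letting $\eta\downarrow\ell$ yields

$$
\mu(A)-\max_\sigma\mu(A_\sigma)\ \le\ \ell\,\big(f_{\max}C_2\operatorname{vol}(\Gamma)-f_{\min}\big).
$$

The right side is nonpositive for small $\tau$.

It remains to treat $\ell\ge\eta_0$. In that case, for small $\tau$,

$$
\mu(A)\le1-f_{\min}\eta_0\le1-f_{\max}\operatorname{vol}(\Gamma)\le\mu(R)\le\max_\sigma\mu(A_\sigma).
$$

In both cases the required bound on $\tau$ is independent of the pipeline. ∎

## 5 Discussion

With $k\ge2$ criteria and no false positives, the worst-case true positive rate is $0$ for simultaneous testing. It is exactly $2/(k+1)$ for fixed pipelines, and $1$ for pipelines that branch on test outcomes. In both sequential cases, $k$ tests achieve the best guarantee.

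Several questions remain. Our upper bounds use distributions concentrated near the boundary of the qualified region, and better guarantees may hold for log-concave populations. Our hardness reduction uses growing dimension and a very small budget, so it does not settle the complexity in fixed dimension. Finally, all our defenses assume a common, known budget. When budgets differ across groups, it would be useful to know which qualified agents each defense excludes.
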